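# The Price of Connectivity in Subspace Clustering: A Planar Lower Bound, an Optimal Repair, and the Effect of Diagonals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Connected subspace clustering divides spatial data into $k$ contiguous regions and fits an $m'$-dimensional affine subspace to each. We ask by what factor contiguity can reduce the variance that these subspaces explain. For $m'\ge1$ a factor of $2k$ always suffices, and we determine how much better a two-dimensional mesh can do. On every sufficiently large planar graph, the worst-case factor is $\Omega(k^{2/3})$. This remains true if the connected solution may use $n/(m'k^2\log^2 n)$ regions instead of $k$, where $n$ is the number of vertices. Conversely, a linear-time randomized repair makes any clustering of a four-neighbor grid connected, while each cell of the open sea keeps its label with probability $\Omega(k^{-2/3})$. On the cubed sphere, which has no coast, the factor is therefore $\Theta(k^{2/3})$. Adding diagonal edges changes it to $\Theta(k^{1/2})$. All constants are independent of $m'$.

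## 1 Introduction

Principal component analysis of a spatial field is often more informative when it is done region by region. Hillebrand et al. [12] recently turned the choice of regions into an optimization problem, *connected subspace clustering*. The data points sit on the vertices of a graph, each cluster must induce a connected subgraph, and the cost is the total squared distance to the best-fit subspaces of the clusters. They prove that this cost is hard to approximate on grid graphs with holes. They also give a heuristic that repeatedly computes an unconstrained assignment and repairs its connectivity.

Repairs can raise the cost. Part of the increase may be due to the repair routine, and part is forced by the constraint. We study the second part. The ratio of the two optimal costs is not informative, since the unconstrained cost can be zero. We therefore compare the *explained variance* of the best unconstrained and the best connected clustering, and call the worst-case ratio the *price of connectivity* of the graph.

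### 1.1 Our Contributions

*(i)* We prove that every large planar graph has price $\Omega(k^{2/3})$, and that a nearly linear number of additional regions does not help.

*(ii)* We give a linear-time repair that matches this bound on four-neighbor grids away from the coast, and on the whole cubed sphere.

*(iii)* We show that the price on full grids with diagonal edges is $\Theta(k^{1/2})$.

*(iv)* We show that variance concentrated on a coast forces a factor $\Theta(k)$, that merging whole fragments can lose a factor $\Omega(k)$, and that the price is unbounded for $m'=0$.

### 1.2 Application

In the sea level application of [12], the vertices are ocean cells and the data points are time series. The experiments use the four-neighbor graph, with diagonal edges offered as an option. Our results show that this option affects the worst-case explained variance by a factor of order $k^{1/6}$. No planar mesh, whether triangular, hexagonal or unstructured, can replace the diagonals. These are asymptotic worst-case statements, and they make no prediction about a particular altimetry data set.

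### 1.3 Related Work

We know of no earlier bounds on the explained variance lost to connectivity. Standard arguments, described below, place the price on a grid between $\Omega(\sqrt k)$ and $O(k)$.

*Connected clustering:* Work on connected $k$-center [10, 7] and connected $k$-median [8, 4] compares algorithms with the best connected solution. So does the $\Omega(n^{1/2-\varepsilon})$ hardness result of [12]. Our benchmark is the unconstrained optimum, and our lower bounds need no complexity assumption.

*Fair division:* The term "price of connectivity" is due to Bei, Igarashi, Lu and Suksompong [2]. Closest to our question is the utilitarian version of Bei, Lam, Lu and Suksompong [3]. For $k$ agents they prove an upper bound of $k$ on every graph, and a lower bound of $\Omega(k)$ on stars, paths and cycles. Our bounds carry over to their model (Section 4.3).

*Convex recoloring:* Keeping as many labels as possible while making each label class connected is the convex recoloring problem of Moran and Snir [15]. Our two main technical results are extremal bounds for this problem.

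*Lattice animals:* If sites of $\mathbb Z^2$ are marked with probability $p$, a large connected set containing the origin has an $O(\sqrt p)$ fraction of marked sites [6, 13]. Our eight-neighbor lower bound is this standard argument. It considers one cluster at a time and cannot give more than $\sqrt k$. The planar bound must also use the fact that clusters obstruct each other.

*Planar tools:* We use Miller's cycle separators [14], applied recursively in the manner of Frederickson [9]. We also use the sampling technique of Clarkson and Shor [5] to obtain a degeneracy order, as Aloupis et al. [1] do for geometric range spaces. Routing many curves side by side, as our repair does, is a familiar device in graph drawing; see, e.g., [11].

## 2 Problem Definition, Lower Bounds and Algorithmic Overview

Let $G=(V,E)$ be a connected graph with $n$ vertices, and let $2\le k\le n$. Each vertex $v$ carries a point $x_v\in\mathbb R^m$, where $m\ge m'$ and points may coincide. Let $\mu$ be the mean of all points, and put $\operatorname{var}(U)=\sum_{v\in U}\|x_v-\mu\|^2$ for $U\subseteq V$. We assume $m'\ge1$ unless stated otherwise. All hidden constants are absolute, and $\log$ is binary.

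**Definition 2.1 (Explained variance).** A *$k$-clustering* is a labeling $\ell:V\to[k]$. It is *feasible* if every nonempty cluster $C_i=\ell^{-1}(i)$ induces a connected subgraph. With $S_i$ the best-fit $m'$-dimensional affine subspace of $C_i$, its explained variance is
$$\operatorname{ev}(\ell)=\operatorname{var}(V)-\sum_{i}\sum_{v\in C_i}d(x_v,S_i)^2 .$$

Empty clusters are harmless, because splitting a cluster along a spanning-tree edge does not decrease $\operatorname{ev}$. Thus maximizing $\operatorname{ev}$ over feasible clusterings is the problem of [12].

**Definition 2.2 (Price of connectivity).** The price $\rho(G)=\rho_{k,m'}(G)$ is the supremum of
$$\frac{\max\{\operatorname{ev}(\ell):\ell\text{ a $k$-clustering}\}}{\max\{\operatorname{ev}(\ell):\ell\text{ a feasible $k$-clustering}\}}$$
over all $m$ and all data with $\operatorname{var}(V)>0$.

A *grid graph with holes* has a finite set of *cells* in $\mathbb Z^2$ as its vertices, with either four-neighbor or eight-neighbor adjacency. To model an ocean without coasts we use the *cubed sphere* $Q_L$. It consists of the lattice points and unit edges on the surface of $[0,L]^3$, and it is planar. The graph $Q_L^+$ also contains both diagonals of each unit square of the surface.

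**Theorem 2.3.** *Suppose that $n/\log^2n\ge m'k^3$.*

*(a) Every planar graph $G$ has $\rho(G)=\Omega(k^{2/3})$.*

*(b) The cubed sphere has $\rho(Q_L)=\Theta(k^{2/3})$.*

*(c) The graph $Q_L^+$ and the eight-neighbor $L\times L$ grid have price $\Theta(k^{1/2})$.*

From now on, $\gamma=2/3$ for planar graphs, including four-neighbor grids, and $\gamma=1/2$ for eight-neighbor grids and $Q_L^+$.

### 2.1 Lower Bounds

In the hard instance, each vertex independently draws one of $km'$ orthonormal vectors. The following theorem is proved in Appendix A.

**Theorem 2.4.** *Let $G$ be a planar graph, an eight-neighbor grid graph with holes, or $Q_L^+$. Let $1\le K\le n/(m'k^2\log^2n)$. There are data with $\operatorname{var}(V)>0$ for which some $k$-clustering explains all of the variance, while every feasible $K$-clustering explains only an $O(k^{-\gamma})$ fraction.*

The planar exponent has a simple intuition. An $r\times r$ window typically meets $O(r)$ regions, because they must cross its boundary. A fixed set of $O(r)$ regions suits about $r^3/k$ cells of the window. If the set of regions could be adapted to each window, it would suit many more. We show that planarity restricts this adaptation so much that it gains only $O(1)$ cells per window on average. The resulting fraction $r/k+1/r^2$ is smallest at $r=k^{1/3}$.

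### 2.2 Restoring Connectivity

Our repair sees only the labels. It lays thin connected wires through the grid, assigns the labels to them at random, and lets the wires collect nearby patches of cells.

**Theorem 2.5.** *In each case below, a randomized $O(n)$-time algorithm turns any $k$-clustering into a feasible one, such that every vertex of $X$ keeps its label with probability $\Omega(k^{-\gamma})$.*

*(a) $G$ is a grid graph with holes. The "open sea" $X$ is a given connected set such that all lattice points within $\ell_\infty$-distance $15k$ of $X$ are cells of $G$.*

*(b) $G$ is a full rectangle with both sides at least $3k$. With eight neighbors, $X=V$. With four neighbors, $X$ omits the outermost $\lfloor k^{1/3}\rfloor$ rows or columns on each side.*

*(c) $G$ is $Q_L$ or $Q_L^+$ with $L\ge3k$, and $X=V$.*

## 3 An Algorithm for Restoring Connectivity

We first show that keeping labels preserves variance (Section 3.1). We then describe the repair for a given arrangement of wires (Section 3.2) and construct such arrangements (Section 3.3).

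### 3.1 From Labels to Variance

**Lemma 3.1.** *Let $\ell$ be a $k$-clustering, and let $\ell'$ be a random $k$-clustering with $\Pr[\ell'(v)=\ell(v)]\ge\pi$ for all $v\in X$. Then*
$$\mathbb E\operatorname{ev}(\ell')\ge\pi\left(\tfrac12\operatorname{ev}(\ell)-\operatorname{var}(V\setminus X)\right).$$

*Proof.* Translate the data so that $\mu=0$. For a cluster $C_i$ of $\ell$, let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\sum_{v\in C_i}x_vx_v^T$, padded with zeros. Let $W_i$ be spanned by its top $m'$ eigenvectors. The affine subspace $S_i$ lies in a linear subspace of dimension at most $m'+1$, so
$$\sum_{v\in C_i}\left(\|x_v\|^2-d(x_v,S_i)^2\right)\le\lambda_1+\dots+\lambda_{m'+1}\le2(\lambda_1+\dots+\lambda_{m'}).\tag{1}$$
Let $w_v$ be the squared length of the projection of $x_v$ onto $W_{\ell(v)}$. Then $0\le w_v\le\|x_v\|^2$, and (1) gives $\sum_vw_v\ge\operatorname{ev}(\ell)/2$.

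Now fit the clusters of $\ell'$ with the subspaces $W_i$. These contain the origin, so every vertex contributes a nonnegative amount to the explained variance. Hence $\operatorname{ev}(\ell')\ge\sum_{v:\ell'(v)=\ell(v)}w_v$, and taking expectations proves the lemma. ∎

Giving all vertices the same uniformly random label shows that $\rho(G)\le2k$ for every graph.

### 3.2 Basic Algorithm

The repair works inside *boxes*. These are full $b\times b$ squares of cells with local coordinates $[b]^2$. Each box has $r$ distinguished rows, called *tracks*, and a *core*.

| | $r$ | $b$ | Track $s\in[r]$ | Core |
|---|---|---|---|---|
| Four neighbors | $\lfloor k^{1/3}\rfloor$ | $3r$ | row $r+s$ | $\{r+1,\dots,2r\}^2$ |
| Eight neighbors | $\lfloor k^{1/2}\rfloor$ | $2r$ | row $2s-1$ | the whole box |

A *layout* consists of disjoint boxes and at most $k$ disjoint paths or cycles, called *wires*. Each box meets exactly $r$ wires, and each of these intersects it in precisely one track. A wire that continues past the end of a track takes its next step horizontally.

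Each box also has *patches*. With four neighbors, the core is the only patch. With eight neighbors, we color the box like a chessboard and let a fair coin decide which color is black. For $i\in[r]$, the $i$-th patch consists of the $2r$ white cells in columns $2i-1$ and $2i$. In both cases a patch has at most $2k/r$ cells, and each core cell lies in a patch with probability at least $1/2$.

**Lemma 3.2.** *Assign each patch to any one of the $r$ wires of its box. The wires can be changed inside the boxes into disjoint connected sets, each containing the patches assigned to it.*

*Proof.* With eight neighbors, replace track $s$ by the black cells in rows $2s-1$ and $2s$. They form a zigzag path across the box. Its ends are at most one row above the track, so they remain adjacent to the continuation of the wire, even if that continuation was changed in an abutting box. Every patch is a vertical zigzag path of white cells and is adjacent to all $r$ black zigzags. It can therefore join any of them.

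With four neighbors, suppose that the core is assigned to the wire on track $a$. This wire keeps its track and receives the core. For $s>a$, replace track $s$ by the axis-parallel path
$$(1,r+s)\to(r+1-s,\,r+s)\to(r+1-s,\,2r+s)\to(2r+s,\,2r+s)\to(2r+s,\,r+s)\to(3r,\,r+s).$$
These paths are nested arches and are pairwise disjoint. They stay in the box, lie above track $a$, avoid the core, and keep the endpoints of their tracks. For $s<a$, use the mirror-image construction below the core. ∎

> **Algorithm 1: Repair along a layout**
>
> **Require:** A labeling $\ell$ and a layout. **Ensure:** A feasible labeling $\ell'$.
>
> 1. Assign distinct labels to the wires uniformly at random, and form the patches.
> 2. For each patch, call a wire of its box a *candidate* if its label occurs in the patch under $\ell$.
> 3. Assign each patch to a uniformly random candidate, or to any wire of its box if there is none.
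> 4. Apply Lemma 3.2, and give each resulting set the label of its wire.
> 5. Label all remaining vertices by a simultaneous breadth-first search from these sets.

The output is feasible, and the algorithm takes $O(n)$ time.

**Lemma 3.3.** *Every core cell keeps its label with probability at least $r/(6k)=\Omega(k^{-\gamma})$.*

*Proof.* Fix the patches, and let $v$ lie in one of them. The labels on the wires of its box form a uniformly random $r$-subset of $[k]$, which contains $\ell(v)$ with probability $r/k$. Given this event, any other label belongs to the subset with probability $(r-1)/(k-1)\le r/k$. The patch has at most $2k/r$ cells, so the number $Y$ of other candidates has conditional expectation at most $2$. By Jensen's inequality, $\ell(v)$ is chosen with conditional probability $\mathbb E[1/(1+Y)]\ge1/3$. Finally, a core cell lies in a patch with probability at least $1/2$. ∎

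### 3.3 Choosing the Layout

*Proof of Theorem 2.5.* Put $g=\lfloor k/r\rfloor$ and $h=gb$, so that $k\le h\le3k$. For (a) and (b), Lemma 3.3 reduces the task to finding a random layout in which each cell of $X$ is a core cell with constant probability.

(a) Let $D=4h$. Tile the plane with half-open $D\times D$ squares, shifted by a uniformly random vector in $\{0,\dots,D-1\}^2$. Since $X$ is connected, the corners and sides of the squares that meet $X$ form a connected graph. Its horizontal sides form a forest, which we extend to a spanning tree $T$.

For $t\in[h]$, consider all points of the plane within $\ell_\infty$-distance $t$ of $T$. This set consists of disjoint squares around the nodes of $T$, joined by rectangles along its edges. Since $T$ is a tree, the set is a closed disk, and its boundary is a cycle of the four-neighbor lattice. Call this cycle *ring $t$*. The rings are disjoint. They lie within distance $D+h\le15k$ of $X$ and hence in $G$.

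Take a square that meets $X$, and put the origin at its lower left corner. Its bottom side belongs to $T$, and $T$ avoids its interior. So a cell $(x,y)$ with $h\le x\le3h$ and $1\le y\le h$ has distance exactly $y$ from $T$, and ring $y$ runs along this row. Tile the cells with $h<x\le2h$ and $1\le y\le h$ by $g^2$ boxes, and do the same in every square that meets $X$. The tracks have the same $gr\le k$ row indices in all squares. We take the rings with these indices as wires.

This is a layout, and it can be computed in linear time by breadth-first search from $T$. A fixed cell of $X$ has a uniformly random position in its square. It is therefore a core cell with probability at least $\frac1{16}\cdot\frac19$.

(b) Let the rectangle be $[L_1]\times[L_2]$. The cells outside the outermost $15k$ rows and columns, if there are any, are handled by (a).

For the others, consider all boxes $(a_1,a_1+b]\times(a_2,a_2+b]$ inside the rectangle in which each $a_i$ is a multiple of $r$ or equals $L_i-b$. Their cores cover $X$. Group these boxes by $(a_1\bmod b,\ a_2\bmod b)$. There are at most $16$ groups, each consisting of disjoint boxes arranged in rows. Any $g$ or fewer consecutive rows of boxes in one group form a layout, whose wires are the full rows of the rectangle through the tracks.

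Since $gb\ge k$, the cores of $O(1)$ such layouts cover the part of $X$ in the top and bottom $15k$ rows. Rotating the construction handles the left and right sides. We choose uniformly among these $O(1)$ layouts and the construction from (a).

(c) A feasible labeling of a subgraph extends to $G$ by breadth-first search. For $Q_L^+$, apply (b) to a random face.

For $Q_L$, each of the twelve pairs of adjacent faces unfolds into a rectangle. Let $v$ have coordinates $(x,y)\in\{0,\dots,L\}^2$ in a face, and suppose that $r\le y\le L-r$. Unfold across the nearer of the sides $x=0$ and $x=L$. Then (b) covers $v$ in the resulting rectangle. The case $r\le x\le L-r$ is symmetric.

At most $24r^2$ vertices near the corners remain. As a thirteenth option, pick one of them uniformly and give its label to all of $V$. Each of them then keeps its label with probability at least $1/(24r^2)\ge k^{-2/3}/24$. Choosing uniformly among the thirteen options proves (c). ∎

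*Proof of Theorem 2.3.* Theorem 2.4 with $K=k$ gives all lower bounds. The assumption on $n$ implies $n\ge256$, hence $n\ge64k^3$ and $L\ge3k$. The upper bounds now follow from Theorem 2.5 and Lemma 3.1 with $X=V$. ∎

## 4 Limits and Consequences

### 4.1 Coasts and Zero-Dimensional Subspaces

Some margin is necessary in the four-neighbor versions of Theorem 2.5(a) and (b). The following is proved in Appendix A.4.

**Proposition 4.1.** *If a plane graph $G$ has a face bounded by a cycle of length $n_0$, and $n_0/\log^2n_0\ge m'k^3$, then $\rho(G)=\Theta(k)$.*

The assumption $m'\ge1$ is necessary as well. Let $m'=0$ and take the $a^2\times a^2$ grid. Put $x_v=1$ on the $a^2$ cells whose coordinates are both divisible by $a$, and $x_v=0$ elsewhere. Two unconstrained clusters explain the whole variance $a^2-1$. A connected cluster $C_i$ containing $t_i\ge2$ ones has at least $at_i/2$ cells, as a walk around its spanning tree shows. So a feasible clustering explains at most $\sum_it_i^2/|C_i|\le k+2a$. The price of connectivity for $k$-means is therefore unbounded even for $k=2$.

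### 4.2 Comparison with Component Merging

The merging routine of [12] moves whole connected components of its input. Let $m'=1$, let $L\ge k^2$ be a multiple of $k$, and take the $L\times L$ grid. Give all cells of column $i$ the label $j=1+(i\bmod k)$ and the unit vector $e_j$. This labeling explains all of the variance.

The components are the columns, so merging returns at most $k$ intervals of columns. An interval of width $w$ contains at most $L\lceil w/k\rceil$ copies of each vector. By Lemma A.1, the result explains at most a fraction $2/k+2k/L\le4/k$. For large $L$, our repair explains an expected fraction $\Omega(k^{-\gamma})$. This comparison concerns a single repair step, and not the full iterative heuristic.

### 4.3 Implications for Fair Division

In [3], $k$ agents have additive valuations of the vertices, each normalized to total value $1$. The *utilitarian price of connectivity* is the worst-case ratio between the best total value of any allocation and that of an allocation into connected, possibly empty, bundles.

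**Corollary 4.2.** *Theorem 2.3, with $m'=1$ in the assumption on $n$, also holds for the utilitarian price of connectivity.*

*Proof.* For the upper bounds, apply Theorem 2.5 to an optimal allocation. For the lower bounds, color the vertices uniformly at random with $k$ colors, and let agent $i$ spread its value evenly over color $i$. By the Chernoff bound, every color occurs at least $n/(2k)$ times with probability at least $1-ke^{-n/(8k)}$. Hence some coloring has this property and also satisfies the conclusion of Proposition A.2 with $K=k$. The unconstrained optimum is then $k$, while every connected allocation has value at most $(2k/n)\cdot O(nk^{-\gamma})$. ∎

## 5 Conclusion

The smallest price of connectivity that a large planar graph can have is $\Theta(k^{2/3})$. The cubed sphere attains it, and diagonal edges lower the price to $\Theta(k^{1/2})$.

Our constants are not optimized, and the repair is not intended for the small values of $k$ used in [12]. Its regions are also long and thin, which connectivity permits but an oceanographer may not accept. Natural next questions are how the price changes under a bound on the total boundary length, and whether the planar lower bound extends to all graphs that exclude a fixed minor.

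## References

[1] G. Aloupis, J. Cardinal, S. Collette, S. Langerman, S. Smorodinsky. Coloring geometric range spaces. *Discrete Comput. Geom.* 41, 2009.

[2] X. Bei, A. Igarashi, X. Lu, W. Suksompong. The price of connectivity in fair division. *Proc. AAAI*, 2021.

[3] X. Bei, A. Lam, X. Lu, W. Suksompong. Welfare loss in connected resource allocation. *Proc. IJCAI*, 2024. arXiv:2405.03467.

[4] K. Chatterjee, R. Rezvan, A. Vakilian. A configuration-LP framework for connected $k$-median clustering. arXiv:2608.28081, 2026.

[5] K. L. Clarkson, P. W. Shor. Applications of random sampling in computational geometry, II. *Discrete Comput. Geom.* 4, 1989.

[6] J. T. Cox, A. Gandolfi, P. S. Griffin, H. Kesten. Greedy lattice animals I: Upper bounds. *Ann. Appl. Probab.* 3, 1993.

[7] L. Drexler, J. Eube, K. Luo, D. Reineccius, H. Röglin, M. Schmidt, J. Wargalla. Connected $k$-center and $k$-diameter clustering. *Algorithmica* 86, 2024.

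[8] J. Eube, K. Luo, D. Reineccius, H. Röglin, M. Schmidt. Connected $k$-median with disjoint and non-disjoint clusters. *Proc. ESA*, 2025.

[9] G. N. Frederickson. Fast algorithms for shortest paths in planar graphs, with applications. *SIAM J. Comput.* 16, 1987.

[10] R. Ge, M. Ester, B. J. Gao, Z. Hu, B. Bhattacharya, B. Ben-Moshe. Joint cluster analysis of attribute data and relationship data: The connected $k$-center problem, algorithms and applications. *ACM TKDD* 2, 2008.

[11] T. M. Chan, H.-F. Hoffmann, S. Kiazyk, A. Lubiw. Minimum length embedding of planar graphs at fixed vertex locations. *Proc. Graph Drawing*, 2013.

[12] J. Hillebrand, J. Höckendorff, J. Kusche, K. Luo, H. Röglin, M. Schmidt, C. Sohler, B. Uebbing. Connected subspace clustering: Hardness, a scalable heuristic, and an application to sea level geodesy. arXiv:2608.14215, 2026.

[13] J. B. Martin. Linear growth for greedy lattice animals. *Stochastic Process. Appl.* 98, 2002.

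[14] G. L. Miller. Finding small simple cycle separators for 2-connected planar graphs. *J. Comput. Syst. Sci.* 32, 1986.

[15] S. Moran, S. Snir. Convex recolorings of strings and trees: Definitions, hardness results and algorithms. *J. Comput. Syst. Sci.* 74, 2008.

## A Proofs of the Lower Bounds

### A.1 From variance to matched vertices

Let $q=km'$. Given a coloring $\chi$ of some of the vertices with colors from $[q]$, put $x_v=e_{\chi(v)}\in\mathbb R^q$ on colored vertices and $x_v=0$ elsewhere. Dividing the colors into $k$ groups of size $m'$ gives a $k$-clustering that explains all of the variance.

A *system* consists of disjoint connected *regions* $C_1,\dots,C_K\subseteq V$, possibly empty, and *lists* $A_1,\dots,A_K\subseteq[q]$ of size $m'+1$. A vertex $v\in C_j$ is *matched* if $\chi(v)\in A_j$. A uniformly random color lies in a given list with probability $p=(m'+1)/q\le2/k$.

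**Lemma A.1.** *Suppose that $n_0$ vertices are colored. For every feasible clustering $\ell$, its clusters can be given lists such that the number $t$ of matched vertices satisfies $\operatorname{ev}(\ell)\le(t/n_0)\operatorname{var}(V)$.*

*Proof.* Let $A_j$ consist of the $m'+1$ most frequent colors in $C_j$. The matrix $\sum_{v\in C_j}x_vx_v^T$ is diagonal, with the color counts as its entries. The first inequality of (1) does not require centered data, and it shows that the total cost is at least $n_0-t$. Since $\operatorname{var}(V)\le n_0$, the cost is at least $(1-t/n_0)\operatorname{var}(V)$. ∎

**Proposition A.2.** *Let $G$ and $K$ be as in Theorem 2.4, and color all vertices independently and uniformly. With probability at least $1-e^{-n/k}$, every system has $O(nk^{-\gamma})$ matched vertices.*

The assumption on $K$ forces $n\ge256$ and $k\log n\le\sqrt n$. The coloring is constant only with probability $q^{1-n}$. So Theorem 2.4 follows from Lemma A.1 and Proposition A.2, which we prove next.

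### A.2 Planar graphs

We may assume that $G$ has maximum degree three. Otherwise, replace each vertex of degree $d>3$ by a path of $d$ vertices, which receive its edges in their cyclic order. One vertex of the path inherits the color, and the others get fresh random colors. The new graph is planar and has between $n$ and $6n$ vertices, so it satisfies the assumption on $K$. Every system lifts to it without losing matched vertices.

We start by cutting $G$ recursively into connected pieces. We use Miller's theorem [14] in the following form. Suppose that a 2-connected plane graph has $\nu$ vertices, faces of size at most $d$, and nonnegative face weights, none exceeding $2/3$ of the total. Then it has a simple cycle of length $O(\sqrt{d\nu})$ with at most $2/3$ of the weight on either side.

**Lemma A.3.** *A connected planar graph with $\nu\ge2$ vertices and maximum degree three can be partitioned into two connected sets, each of size at most $3\nu/4$, with $O(\sqrt\nu)$ edges between them.*

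*Proof.* If a bridge gives such a partition, we are done. Otherwise every bridge has a side with at most $(\nu-1)/4$ vertices. Direct each bridge away from that side, and let $H$ be a sink in the tree of 2-edge-connected components. It is not a single vertex, since that would give $\nu\le1+3(\nu-1)/4$. As degrees are at most three, $H$ is 2-connected and each of its vertices meets at most one bridge.

Give each vertex of $H$ weight one plus the number of vertices behind its bridge. The weights sum to $\nu$, and each is at most $(\nu+3)/4\le2\nu/3$. Subdivide every edge of the dual of $H$ once. The result is a simple 2-connected plane graph with $O(\nu)$ vertices. Its faces have size at most six and correspond to the vertices of $H$.

Miller's cycle in this graph corresponds to a minimal edge cut of $H$ of size $O(\sqrt\nu)$. Both sides of the cut are connected and have weight at most $2\nu/3$. Adding back the parts behind the bridges completes the partition. ∎

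Apply Lemma A.3 recursively, starting from $V$ and ending with singletons. We call all sets that arise *blocks*. They are connected, any two are nested or disjoint, and they do not depend on the colors. Let $\partial B$ be the number of edges leaving a block $B$. The exponent $2/3$ comes from the next estimate.

**Lemma A.4.** $\displaystyle\sum_B\ln\left(1+\frac{|B|\,\partial B}{k}\right)=O(nk^{-2/3})$.

*Proof.* Let $\alpha=4/3$. For $i\ge0$, class $i$ consists of the blocks with $\alpha^i\le|B|<\alpha^{i+1}$. A child is in a lower class than its parent. Hence the blocks of class $i$ are disjoint, and there are at most $n\alpha^{-i}$ of them.

An edge leaving such a block was cut when a block of a higher class was split, and it leaves at most two blocks of class $i$. The sum of $\partial B$ over class $i$ is therefore at most
$$2\sum_{j>i}n\alpha^{-j}\,O(\alpha^{j/2})=O(n\alpha^{-i/2}).$$
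The logarithm is concave, and $y\ln(1+c/y)$ increases with $y$ for $c\ge0$. So class $i$ contributes at most $n\alpha^{-i}\ln(1+O(\alpha^{3i/2}/k))$.

For $\alpha^i\le k^{2/3}$, this contribution is $O(n\alpha^{i/2}/k)$. For $\alpha^i=\alpha^uk^{2/3}$ with $u>0$, it is $O(nk^{-2/3}(1+u)\alpha^{-u})$. Both ranges sum to $O(nk^{-2/3})$. ∎

For a given system, the *palette* of a block is $P(B)=\{j:C_j\cap B\ne\emptyset\}$. We next show that any subset of a small palette is confined to a small set by naming just one of its members.

**Lemma A.5.** *For every system and integer $s\ge1$, there are sets $U_s(1),\dots,U_s(K)\subseteq[K]$, each of size at most $17s$, with the following property. If $|P(B)|\le s$ and $\emptyset\ne I\subseteq P(B)$, then $I\subseteq U_s(j)$ for some $j\in I$.*

*Proof.* For $s=1$, take $U_1(j)=\{j\}$. Now let $s\ge2$.

For $J\subseteq[K]$, let $\Delta_J$ be the graph on $J$ whose edges are the two-element sets of the form $P(B)\cap J$. We claim that it is planar. Choose a witnessing block for each edge. Witnesses of different edges are disjoint, because nested blocks have nested palettes. Inside the witness of $\{i,j\}$, take a shortest path from $C_i$ to $C_j$. Its inner vertices avoid all regions indexed by $J$. Contracting these regions shows that $\Delta_J$, apart from isolated vertices, is a minor of $G$. In particular, it has at most $3|J|$ edges.

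Let $\Gamma$ be the graph on $[K]$ that joins two indices if they lie in a common palette of size at most $s$. Given $J_0\subseteq[K]$, form $J$ by keeping each element of $J_0$ independently with probability $1/s$. An edge of $\Gamma[J_0]$ is an edge of $\Delta_J$ with probability at least $s^{-2}(1-1/s)^{s-2}\ge1/(es^2)$. Taking expectations shows that $\Gamma[J_0]$ has at most $3es|J_0|$ edges.

By repeatedly removing a vertex of minimum degree, we can thus order $[K]$ so that each index has at most $6es$ later neighbors in $\Gamma$. Let $U_s(j)$ consist of $j$ and its later neighbors. It has size at most $6es+1\le17s$. Any set $I$ as in the statement is a clique of $\Gamma$, so its first element is a valid choice of $j$. ∎

*Proof of Proposition A.2 for planar graphs.* There are too many systems for a direct union bound. We replace each system by a short certificate, and count the sets of matched vertices that a certificate allows.

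*Certificates.* Let $N=\lceil k\log n\rceil<n$. Call a block *small* if it has at most $N$ vertices. The maximal small blocks are the *top blocks*. They partition $V$, and each has more than $N/4$ vertices. For a small block $B$, let $s(B)$ be the least power of two that is at least $\partial B$. Since $1\le\partial B\le3N$, we have $s(B)\le2\,\partial B\le6N$.

A *certificate* consists of lists $A_j$ and sets $U_s(j)\subseteq[K]$ of size at most $17s$, for all $j\in[K]$ and all powers of two $s\le6N$. Since $q,K\le n$, the logarithm of the number of certificates is
$$O(Km'\log n+KN\log n)=O(n/k).\tag{2}$$

Fix a certificate. A *pattern* is a set $M\subseteq V\times[K]$ that uses each vertex at most once and satisfies the following condition for every small block $B$:

> Every nonempty $I\subseteq\{j:(v,j)\in M\text{ for some }v\in B\}$ contains an index $j$ with $I\subseteq U_{s(B)}(j)$.

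Subsets of patterns are patterns. A pattern is *realized* if $\chi(v)\in A_j$ for all $(v,j)\in M$, which has probability $p^{|M|}$.

*From systems to patterns.* Given a system, form a certificate from its lists and the sets of Lemma A.5. Discard every top block that contains an entire nonempty region. This discards at most $KN=O(n/k)$ vertices.

Let $B$ be a block inside a remaining top block. Every region that meets $B$ contains an edge leaving $B$, so $|P(B)|\le\partial B\le s(B)$. Hence the pairs $(v,j)$, where $v\in C_j$ is matched and not discarded, form a realized pattern. It remains to bound the size of realized patterns.

*Counting patterns.* Fix a certificate and put $z=ep\le2e/k$. For a small block $B$ and $U\subseteq[K]$, define
$$Z(B,U)=\sum_{\text{patterns }M\subseteq B\times U}z^{|M|},\qquad F(B)=\max_{|U|\le17s(B)}Z(B,U)\ge1.$$
A nonempty pattern $M\subseteq B\times U$ contains a pair $(v,j)$ such that $M\setminus\{(v,j)\}$ is a pattern in $B\times U_{s(B)}(j)$. There are at most $|B||U|$ choices for this pair. Thus, for every $U$,
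$$Z(B,U)\le1+z|B||U|F(B)\le(1+z|B||U|)\,F(B).\tag{3}$$

If $B$ has children $B_1$ and $B_2$, then $Z(B,U)\le Z(B_1,U)Z(B_2,U)$. Applying (3) to both children gives
$$F(B)\le\bigl(1+17z|B|s(B)\bigr)^2F(B_1)F(B_2).$$
For a singleton, $F(B)\le1+17zs(B)$. In both cases $17z|B|s(B)=O(|B|\,\partial B/k)$. Unrolling the recursion and using Lemma A.4, we obtain
$$\sum_{B\text{ top}}\ln F(B)=O(nk^{-2/3}).$$
Now apply (3) with $U=[K]$ to each of the at most $4n/N$ top blocks:
$$\ln\sum_{\text{patterns }M}z^{|M|}\le\frac{4n}{N}\ln(1+zNK)+\sum_{B\text{ top}}\ln F(B)=O(nk^{-2/3}).\tag{4}$$

*The union bound.* For a fixed certificate, some pattern of size at least $t$ is realized with probability at most
$$\sum_{|M|\ge t}p^{|M|}\le e^{-t}\sum_Mz^{|M|}.$$
By (2) and (4), the probability that this happens for any certificate is at most $\exp(O(nk^{-2/3})-t)$. It is at most $e^{-n/k}$ when $t$ is a sufficiently large constant multiple of $nk^{-2/3}$. Adding the $O(n/k)$ discarded vertices completes the proof. ∎

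### A.3 Eight-neighbor graphs

*Proof of Proposition A.2 for $\gamma=1/2$.* In these graphs, a ball of radius $R\ge1$ has at most $6(2R+1)^2$ vertices. Therefore, for $0<\theta\le1$,
$$1\le\sigma:=\max_v\sum_ue^{-\theta\operatorname{dist}_G(u,v)}=O(\theta^{-2}).$$
Choose $\theta=c/\sqrt k$, with a constant $c$ large enough that $p\sigma\le1/e$. We may assume $\theta\le1$, since the claim is trivial for bounded $k$.

Suppose that a system has at least $t$ matched vertices, and select $t$ of them. In each region, list the selected vertices in the depth-first order of a spanning tree. This yields $K$ sequences with $t$ distinct vertices altogether. Their total length, meaning the sum of the distances between consecutive vertices, is at most $2n$.

There are at most $(n+1)^{2K}$ choices for the sizes and first vertices of the sequences. Weighting each continuation by $e^{\theta(2n-\text{length})}$ shows that each choice has at most $e^{2\theta n}\sigma^t$ continuations of total length at most $2n$. There are at most $q^{K(m'+1)}$ choices of lists, and all $t$ vertices are matched with probability $p^t$. The total probability is thus at most
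$$\exp\bigl(O(n/k)+2cn/\sqrt k-t\bigr).$$
Taking $t$ to be a sufficiently large constant multiple of $n/\sqrt k$ proves the claim. ∎

### A.4 Variance on a coast

*Proof of Proposition 4.1.* The upper bound $2k$ was noted after Lemma 3.1. For the lower bound, color only the $n_0$ vertices of the facial cycle, independently and uniformly.

Read the labels of a feasible $k$-clustering along this cycle. By planarity, the sequence has no subsequence $i,j,i,j$ with $i\ne j$. Its runs thus form a Davenport–Schinzel sequence of order two, so there are at most $2k-1$ runs. Consequently, the number of choices for the labels on the cycle and for the lists is at most
$$(kn_0)^{2k}q^{k(m'+1)}=\exp(O(n_0/k)).$$
For each choice, the number of matched vertices is binomial with mean at most $2n_0/k$. It is at least $t$ with probability at most $\exp(4n_0/k-t)$. By a union bound, there is a nonconstant coloring for which every choice matches $O(n_0/k)$ vertices. Lemma A.1 now gives $\rho(G)=\Omega(k)$. ∎
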